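# The Time Exponent of Approximate Channel Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth-limited A* coding encodes a sample within total variation distance $\epsilon$ of a target $Q$ after examining about $2^{D_{\mathrm{KL}}[Q\|P]/\epsilon}$ proposals from $P$. Matching lower bounds are known for algorithms that select among proposals, but they do not constrain an algorithm that reads a description of $Q$. For every fixed $\epsilon\in(0,1)$, we determine how far such algorithms can lower the exponent. First, let $P$ be uniform and assume the randomised strong exponential time hypothesis. Then restricted Boltzmann machines (RBMs) with polynomially bounded weights cannot be sampled in time $2^{(1-\delta)D_{\mathrm{KL}}[Q\|P]/\epsilon}\,\mathrm{poly}$ for any $\delta>0$, even given the log-partition function and the divergence to polynomially many digits. Second, let $P$ range over product distributions with marginals at least inverse-linear in the dimension. Then the best exponent for these RBMs equals, unconditionally, that of maximum inner product search over many lists. Third, for uniform $P$ and density ratios given by Boolean circuits, both sampling and channel simulation at the usual one-shot rate have the exponent of circuit satisfiability.

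## I. Introduction

In channel simulation, Alice holds a target distribution $Q$ and shares a coding distribution $P$ and some randomness with Bob. She sends him a short message, from which he produces a sample of $Q$. The message can be about $D_{\mathrm{KL}}[Q\|P]$ bits long [1], but general methods for finding it are slow.

Flamich and Wells [2] studied the cost of finding it when an error of $\epsilon$ in total variation is allowed. They showed that depth-limited A* coding [3] needs only $2^{(D_{\mathrm{KL}}[Q\|P]+O(1))/\epsilon}$ proposals. Building on Long and Servedio [4] and Agustsson and Theis [5], they also showed that no algorithm runs in time polynomial in $D_\infty[Q\|P]$ unless $\mathrm{RP}=\mathrm{NP}$. Their hard targets are RBMs, and they point to the unknown normalising constant as a source of the difficulty.

These two results are far apart. Block and Polyanskiy [6] and later authors [7]–[9] have sharp bounds for *selecting* one of a number of independent proposals, but these bounds do not apply to other algorithms. Recent cryptographic hardness results for Ising models [10] concern learning to sample and rule out polynomial time. We know of no result that identifies the exponent of the running time in terms of the divergence. We ask whether a sampler that reads the parameters of its target can lower this exponent, and whether the normalising constant helps.

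*Contributions.* Fix $\epsilon\in(0,1)$, and call $\alpha$ achievable if time $2^{\alpha D_{\mathrm{KL}}[Q\|P]/\epsilon}$ times a polynomial suffices. RBM weights are polynomially bounded throughout.

1. Under the randomised strong exponential time hypothesis (SETH), no $\alpha<1$ is achievable for RBMs with uniform $P$. Time $2^{\alpha D_\infty[Q\|P]}\,\mathrm{poly}$ is also impossible for $\alpha<1$. Both statements hold even if the normalising constant and the divergence are supplied to polynomially many digits (Theorem IV.1).
2. For RBMs on $M$ bits and product distributions $P$ with marginals at least $1/(M+1)$, the infimum of the achievable $\alpha$ equals the exponent of maximum inner product search (Theorem V.1). Thus A* coding can be beaten in the exponent on RBMs *if and only if* exhaustive search can be beaten on that problem.
3. For uniform $P$ and ratios given by circuits, the infimum is the exponent of circuit satisfiability. Every larger exponent is attained by a protocol with a polynomial-time decoder and the rate of A* coding, up to an additive constant (Theorem VI.1).

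## II. Background

*Notation.* We write $\log$ for the base two logarithm, $[k]=\{1,\dots,k\}$ and $v_+=\max\{v,0\}$. Distributions live on $\{0,1\}^M$. We put $r=dQ/dP$, $D_{\mathrm{KL}}[Q\|P]=\mathbb E_Q\log r$ and $D_\infty[Q\|P]=\log\max r$. The negative part of $\log r$ has $Q$-mean at most $e^{-1}\log e<1$. Hence, if $D_{\mathrm{KL}}[Q\|P]\le D$, Markov's inequality gives
$$Q(\log r>d)\le (D+1)/d\qquad(d>0).\tag{1}$$

*Restricted Boltzmann machines.* As in [2], an RBM has $M$ visible and $M$ hidden units. Summing out the hidden units gives $Q=\tilde q/Z$, where $Z$ is the partition function and
$$\ln\tilde q(x)=\mathbf a^\top x+\sum_{j=1}^M\ln\left(1+e^{\mathbf A_jx+b_j}\right).\tag{2}$$
The parameters are rational. The *size* of an RBM is the length of its description plus the largest magnitude of a parameter. A product distribution with *biases* $\mathbf a^0$ is $P(x)\propto\exp(\mathbf a^{0\top}x)$.

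*Three tools.* We use the following published results.

- **Isolation by parities** [11]. Let $A\subseteq\{0,1\}^n$ be nonempty. Draw $j$ uniformly from $\{2,\dots,n+1\}$, and then $j$ uniform affine equations over $\mathbb F_2$. With probability at least $1/(8n)$, exactly one element of $A$ satisfies them all.
- **Isolation by weights** [12]. Give the elements of $[n]$ independent uniform weights in $[2n]$. With probability at least $1/2$, a given nonempty family of subsets has a unique heaviest member.
- **Counting and sampling from decisions** [13]. Fix $c$, and consider a $c$-uniform hypergraph on $n$ vertices. Suppose an oracle tells us, for disjoint vertex sets $V_1,\dots,V_c$, whether some edge meets each of them. Then we can estimate the number of edges within a factor $1\pm\eta$ with probability $1-\delta$. If there is an edge, we can also draw one, each with probability within a factor $1\pm\eta$ of uniform. Both tasks take $T=\mathrm{poly}(\log n,1/\eta,\log(1/\delta))$ queries and $O(nT)$ further time.

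## III. Why is sample complexity not time complexity?

An algorithm that reads its target can be much faster than one that selects among proposals. A product target can be sampled coordinate by coordinate, however large its divergence. A subtler example is the uniform distribution on the solutions of a 2-CNF formula. It can be sampled in expected time $2^{0.617D_{\mathrm{KL}}[Q\|P]}\,\mathrm{poly}$ for uniform $P$ [14]. The constant in the exponent therefore depends on the class of targets.

**Definition III.1 (Time exponent).** Fix $\epsilon\in(0,1)$ and a class of pairs $(Q,P)$. A randomised algorithm *has exponent* $\alpha$ if, given a pair and a number $D\ge D_{\mathrm{KL}}[Q\|P]$, it halts within $2^{\alpha D/\epsilon}\,\mathrm{poly}(\text{size})$ steps and its output law is within $\epsilon$ of $Q$ in total variation. We write $\sigma$ for the infimum of such $\alpha>0$.

An *informed* algorithm also receives $\ln Z$ and $D_{\mathrm{KL}}[Q\|P]$ to within $2^{-M^p}$, where $p$ is an arbitrary fixed constant. We write $\sigma^*\le\sigma$ for the infimum over informed algorithms.

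Polynomials and $O(1)$ terms may depend on $\epsilon$, $\alpha$ and $p$. We study three classes.

- **unif:** $Q$ is an RBM and $P$ is uniform.
- **prod:** $Q$ is an RBM and $P$ is a product distribution with rational biases of magnitude at most $\ln M$. Each coordinate then takes each value with probability at least $1/(M+1)$.
- **circ:** $P$ is uniform and $Q=\tilde r/Z$, where a Boolean circuit computes the nonnegative integer $\tilde r(x)$. The size is that of the circuit.

We compare them with three search problems, allowing bounded-error randomised algorithms.

**Definition III.2 (Search exponents).**

- $s_{\rm circ}$ is the infimum of the $\alpha$ for which satisfiability of circuits with $n$ inputs can be decided in time $2^{\alpha n}\,\mathrm{poly}(\text{size})$.
- $s_{\rm thr}$ is the same infimum for finding an assignment that fires as many as possible of $m$ given threshold gates, whose integer weights have magnitude at most $m$.
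- In *$c$-Max-IP* we are given $c\ge2$ lists of $K$ vectors in $\{0,1\}^m$. We seek one vector $v_b$ from each list maximising $\sum_j\prod_b v_{b,j}$. Let $\mu_c$ be the infimum of the $\alpha\ge1/c$ for which time $K^{\alpha c}\,\mathrm{poly}(m)$ suffices, and let $\mu=\inf_c\mu_c$.

Exhaustive search shows that all these exponents are at most $1$. Randomised SETH [15] asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT has no randomised $2^{(1-\delta)n}$-time algorithm. A clause is a threshold gate, so SETH implies $s_{\rm thr}=s_{\rm circ}=1$. Max-IP is a standard problem of fine-grained complexity; see [16], [17].

*From sampling to channel simulation.* Lower bounds for sampling with uniform $P$ apply to channel simulation at any rate. Let $\mathbf y$ be uniform and put $\mathbf x=\mathbf y\oplus\mathbf z$ with $\mathbf z\sim Q$. Then $\mathbf x$ is uniform, the mutual information is $D_{\mathrm{KL}}[Q\|P]$, and each conditional law is again an RBM or a circuit target. Running both parties of an $\epsilon$-approximate protocol and returning $\mathbf x\oplus\mathbf y$ samples $Q$ to within $\epsilon$.

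## IV. Improving a result of Flamich and Wells

**Theorem IV.1.** For every $\epsilon\in(0,1)$ we have $\sigma^*_{\rm unif}\ge s_{\rm thr}$. In particular, assume randomised SETH and let $\delta>0$. Then no informed algorithm samples RBMs to within $\epsilon$ in time
$$2^{(1-\delta)D_{\mathrm{KL}}[Q\|P]/\epsilon}\,\mathrm{poly}(\text{size})\quad\text{or}\quad2^{(1-\delta)D_\infty[Q\|P]}\,\mathrm{poly}(\text{size}),$$
where $P$ is uniform.

The idea is to hide the solution of a search problem in a component of mass just above $\epsilon$. The sampler cannot ignore this component, yet it contributes only about $\epsilon n$ bits of divergence. If the solution is unique, we know the partition function without knowing the solution.

**Definition IV.2 (Ridge sum).** A *ridge sum* on $\{0,1\}^n$ is a function $\Phi(z)=\sum_{j=1}^m g_j(\ell_j(z))$. Each $\ell_j$ is a linear form with integer coefficients whose magnitudes sum to at most an integer $R$. Each $g_j$ is a table of rationals on $\{-R,\dots,R\}$, bounded in magnitude by $G$. The size of $\Phi$ is its description length plus $R+G$.

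The next lemma is a form of a construction of Martens, Chattopadhyay, Pitassi and Zemel [18].

**Lemma IV.3.** Let $\Phi$ be a ridge sum and let $L\ge8G$ be a positive integer. Using $h\le m(2R+1+n^2)$ hidden units and parameters polynomial in $L$ and the size of $\Phi$, we can build a function of the form (2) such that
$$0\le\ln\tilde q(z)-\Phi(z)-C_0\le he^{-L/4}$$
for a known constant $C_0$.

*Proof.* Consider one term $g(\ell(z))$, and set $g(-R-1)=0$. For each $t\in\{-R,\dots,R\}$ take a hidden unit with input
$$v_t=L\left(\ell(z)-t+\tfrac12\right)+g(t)-g(t-1).$$
Then $v_t\ge L/4$ for $t\le\ell(z)$, and $v_t\le-L/4$ otherwise. Therefore
$$\sum_t(v_t)_+=g(\ell(z))+\tfrac L2\,(\ell(z)+R+1)^2.$$
It remains to cancel the square. This requires an affine function and monomials $\kappa z_iz_j$ with $i<j$, where $\kappa$ is an integer multiple of $L$. On the cube,
$$\kappa z_iz_j=\begin{cases}\big(\kappa(2z_i+2z_j-3)\big)_+,&\kappa>0,\\ \big(|\kappa|(2z_i-2z_j-1)\big)_++\kappa z_i,&\kappa<0.\end{cases}$$
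So each monomial needs one more hidden unit, whose input has magnitude at least $L$. The visible biases and $C_0$ absorb the affine terms. Finally, $0\le\ln(1+e^v)-v_+\le e^{-|v|}$. ∎

**Lemma IV.4.** Suppose that the class prod has an informed sampler with exponent $\alpha$, and let $\gamma>0$ satisfy $(1+\gamma)\epsilon<1$. Let $\Phi$ be an integer-valued ridge sum on $\{0,1\}^n$ with a unique maximiser $z^*$. Let $P_0$ be a product distribution with integer biases of magnitude at most $1+\ln n$. Suppose we know $H=-\log P_0(z^*)$ to any polynomial precision. Then we can find $z^*$ with probability at least $1/2$ in time
$$2^{\alpha(1+\gamma)H}\,\mathrm{poly}(\text{size of }\Phi).$$
If $P_0$ is uniform, a sampler for the class unif is enough.

*Proof.* The maximum $V=\Phi(z^*)$ has polynomially many possible values. We try each, stop the sampler at its time bound, and keep the best point found. So suppose that we know $V$.

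Add a visible bit $u$ and define
$$F(z,u)=\beta u+\Gamma u\,(\Phi(z)-V).$$
This is a ridge sum, because $u\,g(\ell(z))$ is a function of $\ell(z)+(2R+1)u$. Choose a rational $\beta=O(H+1)$ such that
$$q:=\frac{e^\beta2^{-H}}{1+e^\beta2^{-H}}\in\big[(1+\gamma/2)\epsilon,\ (1+\gamma)\epsilon\big].$$
Apply Lemma IV.3 to $F$ and add the biases of $P_0$ to the visible biases. Pad with uncoupled, unbiased units until both layers have $M\ge3n$ units. This $M$ does not depend on $\Gamma$ or $L$. Let $Q$ be the resulting RBM, and let $P$ be $P_0$ on $z$ and uniform elsewhere.

Let $Q_0$ be the law that gives $(z,u)=(z^*,1)$ mass $q$, and otherwise has $u=0$ and $z\sim P_0$, with uniform padding. Since $\Phi(z)\le V-1$ for $z\ne z^*$, we have
$$D_{TV}[Q\|Q_0]=O\big(e^{\beta-\Gamma}+Me^{-L/4}\big).$$
With an error of the same order, $\ln Z$ equals a known constant plus $\ln(1+e^\beta2^{-H})$. Moreover,
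$$D_{\mathrm{KL}}[Q_0\|P]=1+q\log q+(1-q)\log(1-q)+qH.$$
Neither expression involves $z^*$. Continuity of entropy and the bound $-\log P\le M\log(M+1)$ show that the divergences of $Q$ and $Q_0$ from $P$ differ by at most $\mathrm{poly}(M)\sqrt{D_{TV}[Q\|Q_0]}$.

Choosing $\Gamma$, and then $L$, as sufficiently large polynomials therefore lets us supply both numbers that the informed sampler expects. It also ensures
$$D_{\mathrm{KL}}[Q\|P]\le2+(1+\gamma)\epsilon H,\qquad D_\infty[Q\|P]\le2+H,\tag{3}$$
and $Q(z=z^*)\ge(1+\gamma/3)\epsilon$. For the second bound in (3), note that $r\le4$ when $u=0$, that $r\le2^{H+1}$ at $(z^*,1)$, and that $r\le1$ elsewhere.

Run the sampler with $D=2+(1+\gamma)\epsilon H$. It returns $z^*$ with probability at least $\gamma\epsilon/3$, so a constant number of runs suffices. ∎

*Proof of Theorem IV.1.* Given $m$ threshold gates on $n$ variables, draw the random parity equations of [11]. Let $\Phi(z)$ be the number of gates that fire, minus $m+1$ times the number of violated equations. Gates and parities are functions of integer linear forms, so $\Phi$ is a ridge sum of polynomial size.

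With probability at least $1/(8n)$, exactly one optimal assignment satisfies the equations. That assignment is then the unique maximiser of $\Phi$. Apply Lemma IV.4 with $P_0$ uniform and $H=n$, and repeat $O(n)$ times. A sampler with exponent $\alpha$ thus gives $s_{\rm thr}\le\alpha(1+\gamma)$ for every small $\gamma$.

The same instances have $D_\infty[Q\|P]\le n+2$ by (3), which proves the claim about $D_\infty$. ∎

## V. The exact exponent for restricted Boltzmann machines

Theorem IV.1 leaves open whether sampling RBMs is harder than the search problems encoded in them. For product coding distributions, we can identify a problem with exactly the same exponent.

**Theorem V.1.** For every $\epsilon\in(0,1)$ we have $\sigma^*_{\rm prod}=\sigma_{\rm prod}=\mu$.

*The lower bound.* Suppose an informed sampler has exponent $\alpha$, and take an instance of $c$-Max-IP. Introduce a bit $z_{b,i}$ for the $i$th vector $v_{b,i}$ of list $b$. Draw independent uniform weights $\omega_{b,i}\in[2cK]$ and set
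$$\Phi(z)=W\sum_{j=1}^m\mathbf 1\Big[\sum_{b,i}v_{b,i,j}z_{b,i}=c\Big]+\sum_{b,i}\omega_{b,i}z_{b,i}-B\sum_{b=1}^c\mathbf 1\Big[\sum_iz_{b,i}\ne1\Big],$$
where $W=2c^2K+1$ and $B=Wm+2c^2K^2+1$.

If $z$ does not select exactly one vector per list, then $\Phi(z)<0$. Otherwise the first sum is the inner product of the selected vectors, and the second lies strictly between $0$ and $W$. By [12], with probability at least $1/2$ the function $\Phi$ has a unique maximiser, and that maximiser solves the instance.

Give every bit the bias $-\lceil\ln K\rceil$ under $P_0$. All points that select one vector per list then have the same known probability $2^{-H}$, with $H\le c\log K+3c$. By Lemma IV.4, we solve $c$-Max-IP in time
$$2^{O(c)}K^{\alpha(1+\gamma)c}(cKm)^{C},$$
where $C$ does not depend on $c$. Letting $c\to\infty$ and then $\gamma\to0$ gives $\mu\le\sigma^*_{\rm prod}$.

*Recombining proposals.* For the upper bound, we need a pool of proposals that a Max-IP algorithm can search. We build it from $c$ short lists.

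> **Algorithm 1: Resampling from recombined proposals.**
>
> 1. Assign each of the $M$ coordinates independently and uniformly to one of $c$ blocks.
> 2. For each block, draw a list of $K$ independent samples from the marginal of $P$ on that block.
> 3. For $\mathbf i\in[K]^c$, let $X_{\mathbf i}$ be the point that takes entry $i_b$ of list $b$ on each block $b$.
> 4. Return $X_{\mathbf i}$ with probability proportional to $r(X_{\mathbf i})$.

Such pools appear in tensor Monte Carlo and product-form estimators [19], [20]. Their $K^c$ points are strongly dependent. We show that, with a random partition, they nevertheless serve as well in the exponent as $K^c$ independent proposals. The argument is a pointwise analogue of Shearer's inequality [21].

**Lemma V.2.** Fix $c\ge2$ and $\epsilon,\gamma\in(0,1)$, and put $\eta=\epsilon\gamma/(2+2\gamma)$. There is a constant $C$ with the following property. Let $P$ be as in the class prod, and let $Q$ be any distribution with full support and $D_{\mathrm{KL}}[Q\|P]\le D$. Set
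$$d=\max\{(1+\gamma)(D+1)/\epsilon,\ C\log(M+1)\},\qquad K=\lceil2^{(1+3\gamma)d/c}\rceil.$$
Then the output law of Algorithm 1 is within $\epsilon-\eta$ of $Q$.

*Proof.* For $T\subseteq[M]$ let $r_T(x)=\mathbb E_P[r(X)\mid X_T=x_T]$. For $S\subseteq[c]$ let $T(S)$ be the union of the blocks in $S$.

*Step 1: reduction to marginal ratios.* Fix the partition and put $\hat Z=K^{-c}\sum_{\mathbf i}r(X_{\mathbf i})$. By symmetry, the output law is
$$\tilde Q(x)=Q(x)\,\mathbb E\big[1/\hat Z\mid X_{(1,\dots,1)}=x\big].$$
At most $K^{c-|S|}$ tuples equal $1$ exactly on $S$. For each of them, $r(X_{\mathbf i})$ has conditional mean $r_{T(S)}(x)$. Jensen's inequality gives $\tilde Q(x)\ge Q(x)/(1+\Xi(x))$, where
$$\Xi(x)=\sum_{S\ne\emptyset}r_{T(S)}(x)\,K^{-|S|}.$$
The error is therefore at most $\mathbb E\min\{1,\Xi(x)\}$. Here $x\sim Q$ is independent of the random partition.

*Step 2: marginal ratios and increments.* Define
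$$\delta_i(x)=\log\frac{Q(x_i\mid x_{<i})}{P(x_i)},\qquad\text{so that}\qquad\sum_i\delta_i=\log r.$$
Fix $T$. The function $Q(x)2^{-\sum_{i\in T}\delta_i(x)}$ is a probability mass function. It draws the coordinates in order, from $P$ for $i\in T$ and from $Q(\cdot\mid x_{<i})$ otherwise. Under it, $x_T$ has the same law as under $P$, so $r_T$ has mean $1$. By Markov's inequality, for $\Delta>0$,
$$Q\Big(\log r_T>\sum_{i\in T}\delta_i+\Delta\Big)\le2^{-\Delta}.\tag{4}$$

*Step 3: the increments spread evenly over the blocks.* For all real $v$,
$$v^2\le(2+v_+)(v-1+e^{-v}).$$
For $v\le0$ this is $e^{-v}\ge1-v+v^2/2$. For $v>0$ it rearranges to $e^{-v}\ge(2-v)/(2+v)$.

Apply it with $v=\delta_i\ln2\le\ln(M+1)$. Since $\mathbb E_Qe^{-v}=1$, summing over $i$ gives
$$\mathbb E_Q\sum_i\delta_i^2\le(2+\ln(M+1))\,D\log e\le4D\log(M+1).$$
Each coordinate lies in $T(S)$ independently with probability $|S|/c$. Given $x$, the sum $\sum_{i\in T(S)}\delta_i$ thus has mean $(|S|/c)\log r(x)$ and variance at most $\frac14\sum_i\delta_i^2$. By Chebyshev's inequality,
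$$\mathbb P\Big[\sum_{i\in T(S)}\delta_i>\frac{|S|}c\log r+\Delta\Big]\le\frac{D\log(M+1)}{\Delta^2}.\tag{5}$$

*Step 4: conclusion.* Take $\Delta=\gamma d/c$, so that $K\ge2^{d/c+3\Delta}$. Suppose that $\log r(x)\le d$ and that the events in (4) and (5) occur for no $T(S)$. Then every term of $\Xi(x)$ is at most $2^{2\Delta-3\Delta|S|}\le2^{-\Delta}$. Using (1) and $D\le d$, the error is at most
$$\frac{\epsilon}{1+\gamma}+2^c\left(2^{1-\Delta}+\frac{c^2\log(M+1)}{\gamma^2d}\right).$$
The first term equals $\epsilon-2\eta$. The second is at most $\eta$ when $C$ is large. ∎

*Searching the pool.* Fix $c$ and $\alpha>\mu_c$. We implement Algorithm 1 with additional error at most $\eta$. We may assume $D\le M\log(M+1)$, so $\log K$ is polynomial in $M$. The lists can be drawn with negligible error using polynomially many bits per entry. Let $\eta'$ be a sufficiently small constant multiple of $\eta$.

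By (2), up to an additive constant, $\ln r$ is a sum of $M+1$ functions, each a 1-Lipschitz function of a linear form. Round the coefficients of the forms and the values of the functions to multiples of $h=\eta'/(M+1)^2$. This gives
$$|\ln r(x)-hI(x)-\text{const}|\le\eta',\qquad I(x)=\sum_{j=0}^MG_j(u_j(x)).$$
Here the $u_j$ are integer linear forms and the $G_j$ are tables of nonnegative integers. All are bounded by a polynomial $U$ in the size of the RBM.

We next express $I$ as an inner product. Each $u_j$ is the sum of $c$ partial sums, one per block. For every $j$ and every possible tuple $(t_1,\dots,t_c)$ of partial sums, create $G_j(t_1+\dots+t_c)$ vector coordinates. An entry of list $b$ has a $1$ in these coordinates exactly when its partial sum for $u_j$ is $t_b$. The inner product of the entries indexed by $\mathbf i$ is then $I(X_{\mathbf i})$. The dimension is $O(MU(2U+1)^c)$, which is polynomial for fixed $c$.

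For each integer $v\ge0$, let $E_v$ be the hypergraph on the $cK$ list entries whose edges are the tuples with $I(X_{\mathbf i})\ge v$. An oracle query of [13] about $E_v$ reduces to $c!$ instances of $c$-Max-IP on sublists. We repeat the Max-IP algorithm to make its errors negligible.

Estimate all the polynomially many numbers $|E_v|$ within factors $1\pm\eta'$. Choose $v$ with probability proportional to $(e^{hv}-e^{h(v-1)})|E_v|$, using the weight $|E_0|$ for $v=0$. Then draw a nearly uniform edge of $E_v$. The weights telescope, so each tuple is chosen with probability proportional to $e^{hI(X_{\mathbf i})}$, up to a factor $1\pm O(\eta')$. This implements step 4 of Algorithm 1.

The total time is
$$(K^{\alpha c}+K)\,\mathrm{poly}(\text{size})\le2^{\alpha(1+3\gamma)(1+\gamma)D/\epsilon}\,\mathrm{poly}(\text{size}).$$
Hence $\sigma_{\rm prod}\le\mu_c$ for every $c$, which completes the proof of Theorem V.1. ∎

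*Remark.* Together with Theorem IV.1, this gives
$$s_{\rm thr}\le\sigma^*_{\rm unif}\le\sigma_{\rm unif}\le\mu\le1.$$
For example, a $K^{2-2\delta}\,\mathrm{poly}(m)$ algorithm for ordinary two-list Max-IP, with $0<\delta\le1/2$, would lower the exponent for RBMs to at most $1-\delta$.

## VI. Approximate channel simulation using a satisfiability algorithm

Flamich and Wells observe that, in sample complexity, encoding an approximate sample is no harder than drawing one. For circuit targets, we show that this is also true of the time exponent. Hashing is a classical way to turn satisfiability algorithms into samplers [22], and it has been used in exponential-time reductions [23], [24]. Here we must also keep the selected index short.

**Theorem VI.1.** For every $\epsilon\in(0,1)$ we have $\sigma^*_{\rm circ}=\sigma_{\rm circ}=s_{\rm circ}$. Moreover, for every $\alpha>s_{\rm circ}$ there is an $\epsilon$-approximate protocol for the class circ, with $D$ known to both parties, such that:

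- Alice runs in time $2^{\alpha D/\epsilon}\,\mathrm{poly}(\text{size})$;
- Bob's running time and the number of shared bits are $\mathrm{poly}(M)$;
- Alice sends an integer $N\geq1$ with $\mathbb E\log N\le D_{\mathrm{KL}}[Q\|P]+O(1)$.

Consider a channel with output marginal $P$, mutual information $I$ and all divergences at most $D$. Coding $N$ with the $\zeta$-distribution as in [1] gives the rate $I+\log(I+1)+O(1)$.

*Proof. The lower bound.* Given a circuit with $n$ inputs, add the parity equations of [11] to obtain a circuit $\mathcal C$. Put $\tilde r=1+W\mathcal C$, where the integer $W$ is chosen so that
$$q=\frac{1+W}{2^n+W}\in\big[(1+\gamma/2)\epsilon,\ (1+\gamma)\epsilon\big].$$
Suppose $\mathcal C$ has a unique solution. Then $Z=2^n+W$ exactly, and the divergence has a known closed form and is at most $qn$. A sampler returns the solution with probability at least $\gamma\epsilon/2$. Repeating $O(n)$ times and checking the outputs gives $s_{\rm circ}\le(1+\gamma)\sigma^*_{\rm circ}$ for every small $\gamma$.

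*The protocol.* Assume without loss of generality that $D\le M$, and fix $\gamma\in(0,1)$. Let $\eta\le\epsilon\gamma/(8+8\gamma)$ be a constant power of two, and set
$$d=(1+\gamma)(D+1)/\epsilon,\qquad\lambda=\lceil d+\ln(1/\eta)\rceil.$$
Let $k=2^n$ be the least power of two with $\eta k\ge\lambda2^d$.

The parties share pairs $(X_i,B_i)$, where $X_i\sim P$ and $B_i$ is an independent Bernoulli$(\eta)$ bit. Among the $i\in[k]$ with $B_i=1$ and $r(X_i)>0$, Alice lets $N$ minimise $i/r(X_i)$. She breaks ties towards smaller $i$, and takes $N=1$ if there is no such $i$. Finally, with probability $2\eta$ she resets $N$ to $1$. Bob outputs $X_N$. This is a discrete-time version of depth-limited A* coding.

*Analysis with independent pairs.* Let $N_\infty$ be the minimiser over an infinite sequence of independent pairs. Fix $i$ and $x$ with $r(x)>0$, and put $\tau=i/r(x)$. Then
$$\sum_{j\ge1}P(\tau r\ge j)\le\tau,\qquad\sum_{j\ge1,\,j\ne i}P(\tau r>j)\ge\tau-2.$$
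Using $(1-\eta)^v\le1-\eta v\le e^{-\eta v}$ for $v\in[0,1]$, we obtain
$$\eta P(x)(1-\eta)^{\tau}\le\mathbb P[N_\infty=i,\,X_i=x]\le\eta P(x)e^{2\eta-\eta\tau}.\tag{6}$$

Sum the lower bound over $i\le k$ and compare the sum with an integral. Before the reset, $x$ is output with probability at least
$$(1-\eta)Q(x)\big(1-e^{-\eta k/r(x)}\big)-\eta P(x).$$
By (1), $\mathbb E_Qe^{-\eta k/r}\le\epsilon/(1+\gamma)+\eta$. Including the reset, the error is at most $\epsilon/(1+\gamma)+5\eta$.

For the index, note that $N\le N_\infty$ and $(1-2\eta)e^{2\eta}\le1$. The upper bound in (6) and Jensen's inequality give
$$\begin{aligned}\mathbb E\log N&\le\sum_{x:\,r(x)>0}P(x)\int_0^\infty\eta e^{-\eta v/r(x)}\log(1+v)\,dv\\&\le\mathbb E_Q\log(1+r/\eta)\\&\le D_{\mathrm{KL}}[Q\|P]+\log(1/\eta)+\eta\log e.\end{aligned}$$

*Limited independence.* Put $t=\lceil4e(\lambda+1)\rceil$. We now read the pairs from the values of a random polynomial of degree less than $t$, over a binary field of dimension $\max\{n,M+\log(1/\eta)\}$. The pairs are then $t$-wise independent, and the polynomial has $\mathrm{poly}(M)$ bits.

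Order all $(i,x)$ with $i\le k$ and $r(x)>0$ by $i/r(x)$, then by $i$, then by $x$. Give each the mass $\eta P(x)$. Jensen's inequality gives $P(r>0)\ge2^{-D}$, so the total mass is at least $\lambda$. Choose an initial segment of this order with mass in $[\lambda,\lambda+1]$. Call $i$ *good* if $B_i=1$ and $(i,X_i)$ lies in the segment.

If any index is good, the good indices and their values determine Alice's minimiser. Under full independence, none is good with probability at most $e^{-\lambda}$. By Lemma A.1, limited independence changes the law of the good indices and their values by at most $2^{-t}\le e^{-\lambda}$. It therefore changes the law of $(N,X_N)$ by at most $2e^{-\lambda}$.

*Finding the minimiser.* For a threshold $\theta$, the condition "$B_i=1$ and $\tilde r(X_i)\ge\theta i$" is a polynomial-size circuit in the $n$ bits of $i$. Distinct values of $\tilde r(X_i)/i$ differ by at least $k^{-2}$. Binary search on $\theta$, and then on $i$, finds the minimiser with polynomially many satisfiability queries. We amplify them to a total failure probability of $e^{-\lambda}$. For any $\alpha'>s_{\rm circ}$ this takes time
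$$2^{\alpha'n}\,\mathrm{poly}(\text{size})=2^{\alpha'(1+\gamma)D/\epsilon}\,\mathrm{poly}(\text{size}).$$
Bob only evaluates the polynomial once.

The last two stages add at most $3e^{-\lambda}\le3\eta$ to the error, so the total is at most $\epsilon/(1+\gamma)+8\eta\le\epsilon$. They add at most $3e^{-\lambda}n=O(1)$ to $\mathbb E\log N$. Choosing $\alpha'$ and $\gamma$ with $\alpha'(1+\gamma)\le\alpha$ proves the theorem. ∎

## VII. Discussion and Future Work

Under randomised SETH, the exponent $D_{\mathrm{KL}}[Q\|P]/\epsilon$ of depth-limited A* coding is optimal among all algorithms, already for RBMs with a uniform coding distribution. Some hypothesis is unavoidable: by Theorem V.1, such a lower bound for RBMs is also a lower bound for Max-IP. In the classes prod and circ, supplying the normalising constant does not change the exponent, whether or not SETH holds.

Three questions remain. For RBMs with uniform $P$ we only place the exponent between $s_{\rm thr}$ and $\mu$, and we do not know whether these agree if SETH fails. Algorithm 1 gives a sampler, but we have not shown that its exponent can be attained at the optimal rate. Finally, we kept $\epsilon$ fixed, and the polynomial overhead in Lemma V.2 has a degree that grows as $\epsilon$ shrinks.

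## Appendix A. Rare events under limited independence

The following lemma uses the truncated inclusion–exclusion argument of Even et al. [25].

**Lemma A.1.** Let $Y_1,\dots,Y_k$ be $t$-wise independent finite-valued random variables. Let $\mathcal G_i$ be sets with $p_i=\mathbb P[Y_i\in\mathcal G_i]$ and $\sum_ip_i\le\nu$. The law of the configuration $\{(i,Y_i):Y_i\in\mathcal G_i\}$ is within $(2\nu)^t/t!$ in total variation of its law under full independence. This is at most $2^{-t}$ when $t\ge4e\nu$.

*Proof.* Consider a configuration with index set $S$ and values $y_S$, where $|S|<t$. Expand its probability by inclusion–exclusion over the events $\{Y_j\in\mathcal G_j\}$ for $j\notin S$. By Bonferroni's inequalities, the probability lies between the truncations at orders $t-|S|-1$ and $t-|S|$.

Each term of these truncations involves at most $t$ variables, so the truncations agree in the two models. The two probabilities thus differ by at most
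$$\mathbb P[Y_S=y_S]\sum_{J\cap S=\emptyset,\ |J|=t-|S|}\ \prod_{j\in J}p_j.$$
Summing over $y_S$ and $S$ gives at most
$$(2^t-1)\sum_{|U|=t}\prod_{j\in U}p_j\le(2^t-1)\frac{\nu^t}{t!}.$$
In each model, configurations with $|S|\ge t$ have total probability at most $\nu^t/t!$. The $\ell^1$ distance is therefore at most $(2^t+1)\nu^t/t!$, and the total variation distance is half of it. The last claim follows from $t!\ge(t/e)^t$. ∎
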